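# Finite Universal Axiom Systems that Guarantee a Numerical Probability Force Negligibility Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparative probabilities that satisfy a negligibility axiom are numerically representable, although comparative probabilities in general are not. We prove a converse. Consider any finite list of universally quantified axioms on events that guarantees representability on finite state spaces. In every probability obeying these axioms, states that almost outweigh all subsequent states together occur at bounded intervals in the likelihood ranking. The ranked probabilities also decay exponentially, with asymptotic ratio at most $1/\sqrt3$, and this constant is optimal. A geometric distribution obeys some such list iff its ratio is at most $1/2$. We also characterize the lexicographic probabilities with levels of bounded size that obey such a list. A big-stepped distribution does so iff only finitely many of its clusters have more than two states.

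## 1 Introduction

De Finetti (1937) proposed to found numerical probability on a few postulates about the relation "at least as likely as". Kraft, Pratt and Seidenberg (1959) showed that these postulates do not suffice, even on five states. They, and then Scott (1964), gave an infinite list of cancellation conditions that is necessary and sufficient. No finite list of universal axioms is equivalent to it (see Fishburn 1997, Ibeling et al. 2023). Impossibility results of this kind go back to Scott and Suppes (1958), and related ones are due to Narens (1980) and Moss and Pedersen (2026). Finite systems that are merely sufficient usually rely on a structural axiom, which asserts that suitable events exist (Savage 1954, Van Lier 1989).

Work on nonmonotonic reasoning revealed another route to representability. Snow (1999) and Benferhat et al. (1999) studied big-stepped probabilities, in which a state outweighs all less probable states together. Dubois and Fargier (2004) characterized these relations by combining preadditivity with negligibility. They observed that the representation problem disappears when comparative probability comes close to possibility theory.

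The known impossibility theorems do not tell us whether negligibility is essential here, because they concern axioms that hold for *all* probabilities. They leave room for a finite universal system that guarantees representability and still covers, for instance, a power law or a geometric distribution of ratio $0.9$.

We show that there is no such system. Any finite list of universal axioms that guarantees representability on finite sets forces negligibility effects, and forces steps that are arbitrarily close to being big (Theorem 1). Two thresholds are independent of the axioms chosen: the ratio $1/2$ for geometric distributions, and the decay ratio $1/\sqrt3$ in general. Big-stepped probabilities attain the latter. For lexicographic probabilities with levels of bounded size, we determine exactly when a suitable list exists (Theorem 2).

Section 2 defines the axiom systems under study. Section 3 gives examples. Section 4 proves that negligibility is necessary, and Section 5 characterizes the lexicographic case.

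## 2 An Ordinal Setting for Representation Theorems

### 2.1 Comparative Probabilities and Signed Sets

**Definition 1** *A comparative probability on an algebra of subsets of $S$ is a complete and transitive relation $\succeq$ such that $S\succ\emptyset$, $A\succeq\emptyset$ for all $A$, and:*

**ADD**: *if $A\cap(B\cup C)=\emptyset$, then $B\succeq C\iff A\cup B\succeq A\cup C$.*

*It is representable iff some finitely additive probability $P$ satisfies $A\succeq B\iff P(A)\ge P(B)$.*

A *signed set* is a function $x=1_A-1_B$, with values in $\{-1,0,1\}$. We put $P(x)=P(A)-P(B)$. We let $\operatorname{sgn}x$ be $1$, $0$ or $-1$ according as $A\succ B$, $A\sim B$ or $B\succ A$. By ADD, this depends only on $x$. Signed sets are *disjoint* when their supports are. ADD and transitivity give, for disjoint $x$ and $u$,

$$\operatorname{sgn}u\ge0\implies \operatorname{sgn}(x-u)\le\operatorname{sgn}x\le\operatorname{sgn}(x+u).\tag{1}$$

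### 2.2 Sufficient Postulates

**Definition 2** *A postulate is a sentence $\forall A_1\dots\forall A_m\,\psi$, where $\psi$ is a Boolean combination of statements $t=t'$ and $t\succeq t'$, and the terms $t,t'$ are built from the $A_i$ by set operations.*

A finite list of postulates is equivalent to a single one. The conditions of Definition 1 are postulates. So are each cancellation condition and the negligibility axiom of Dubois and Fargier:

**NEG**: for disjoint $A,B,C$, if $A\succ B$ and $A\succ C$, then $A\succ B\cup C$.

A probability satisfies a postulate when the relation it induces does. A postulate remains true under *coarsening*, that is, restriction to a subalgebra. We identify a finite algebra with the power set of its atoms.

**Definition 3** *A postulate is sufficient iff every comparative probability on a finite set that satisfies it is representable. A relation or a probability, on a finite or infinite set, is certifiable iff it satisfies some sufficient postulate.*

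The question is thus which probabilities can be covered by a representation theorem whose hypotheses are finitely many postulates.

## 3 Examples of Probabilities Involving Negligibility

### 3.1 Weak Negligibility

Consider the following postulate.

**WNEG**: for disjoint $A,B,C,D$, if $A\succeq B\succeq C\succeq D\succ\emptyset$, then $A\succ B\cup C$.

For comparative probabilities, NEG implies WNEG. Indeed, if $A\sim B$, then NEG gives $A\cup D\succ B\cup C$, which contradicts $C\succeq D$. Hence $A\succ B$ and $A\succ C$, and NEG applies.

**Proposition 1** *WNEG is sufficient.*

*Proof.* Null states may be ignored. Rank the others as $s_1\succeq\dots\succeq s_n$, and let $T_i=\{s_{i+1},\dots,s_n\}$. For $i\le n-3$ we have $\{s_i\}\succ T_i\setminus\{s_n\}$. This follows by downward induction, applying WNEG to $\{s_i\}$, $\{s_{i+1}\}$, $T_{i+1}\setminus\{s_n\}$ and $\{s_n\}$. So $s_i$ is more likely than every proper subset of $T_i$.

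Comparative probabilities on at most three states are representable (Kraft et al. 1959). Given weights representing the relation on $T_i$, with $i\le n-3$, put

$$p(s_i)=P(T_i)+\tfrac12\,p(s_n)\operatorname{sgn}(1_{\{s_i\}}-1_{T_i}).$$

The enlarged system of weights represents the relation on $T_i\cup\{s_i\}$. Continue up to $s_1$ and normalize. ∎

**Example 1.** The geometric distribution $p_i=(1-q)q^{i-1}$, $i\ge1$, satisfies WNEG when $q\le1/2$. Among four disjoint nonempty events, the one containing the least index weighs at least as much as the other three together.

**Example 2.** The weights $(2^{n-1},\dots,8,4,3,2)$ satisfy WNEG. Each of the first $n-2$ weights is one less than the sum of the later ones, and every nonempty event weighs at least $2$. So among four disjoint nonempty events, the one with the heaviest state outweighs any two others.

### 3.2 Big-Stepped and Lexicographic Probabilities

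**Definition 4 (after Blume et al. 1991)** *Let $S_1,S_2,\dots$ be a finite or infinite sequence of nonempty finite levels partitioning $S$. Let $P_j$ be a probability with support $S_j$. The associated lexicographic probability is the relation on $2^S$ for which $\operatorname{sgn}x$ is the sign of the first nonzero $P_j(x)$, or $0$ if there is none.*

Following Dubois and Fargier, a positive distribution on a finite or countable set is *big-stepped* iff each state is more probable than the set of all less probable states. It induces a lexicographic probability. The levels are its clusters of equiprobable states, and each $P_j$ is uniform.

A *tie* of level $j$ is a signed set $\rho$ supported in $S_j$ with $P_j(\rho)=0$.

**Definition 5** *A level is simple iff it has pairwise disjoint ties $g_1,\dots,g_t$ ($t\ge0$) of which every tie is a linear combination. Otherwise it is entangled.*

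A uniform level is simple iff it has at most two states. The level with weights $(3,2,1)$ is simple, and the one with weights $(2,1,1)$ is entangled.

## 4 Sufficient Postulates Force Negligibility Effects

**Theorem 1** *Let $\Phi$ be a sufficient postulate and $P$ a finitely additive probability satisfying it. Let $p_1\ge\dots\ge p_n>0$ be the probabilities of disjoint events, and put $p_j=0$ for $j>n$.*

*(a) There is $w$ such that $p_i>\sum_{j\ge i+w}p_j$ for all $i\le n$.*

*(b) For every integer $L\ge1$ there is $k$ such that any $k$ consecutive indices in $[1,n]$ include an $i$ with*
$$p_i>p_{i+1}+\dots+p_{i+L}.$$
*For every $\varepsilon>0$, the same holds with the inequality $(1+\varepsilon)p_i>\sum_{j>i}p_j$.*

*(c) For every $\lambda\in(1,\sqrt3)$ there is $C$ such that $p_j\le C\lambda^{i-j}p_i$ whenever $i\le j$.*

*The constants $w,k,C$ depend only on $\Phi$ and on $L$, $\varepsilon$ or $\lambda$.*

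Part (a) and the first form of (b) are purely ordinal. They hold for every comparative probability satisfying $\Phi$, since its finite coarsenings are representable. Example 2 shows that $\varepsilon$ cannot be dropped.

We first identify a configuration that $\Phi$ must exclude. We then show that its absence forces near-ties to involve pairs of states, which is incompatible with slow decay.

### 4.1 An Excluded Configuration

In this subsection $S$ is finite. The *parts of $\rho$ cut by $\sigma$* are the restrictions of the signed set $\rho$ to the three sets on which the product $\rho\sigma$ equals $0$, $1$ and $-1$.

**Definition 6** *A pair of signed sets $(\rho,\sigma)$ is an $R$-knot at scale $\theta>0$ iff $|P(\rho)|,|P(\sigma)|\le\theta/R$, while some part $\rho'$ of $\rho$ cut by $\sigma$ has $|P(\rho')|\ge R\theta$. Its support is the union of the supports of $\rho$ and $\sigma$.*

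**Proposition 2** *For every sufficient $\Phi$ there is an integer $R\ge14$ with the following property. No probability on a finite set satisfying $\Phi$ has an event $E$ of probability $\theta>0$ together with $R$ different $R$-knots at scale $\theta$ whose supports are disjoint from each other and from $E$.*

We will construct a nonrepresentable relation all of whose small coarsenings are coarsenings of $P$. Arguing through small substructures is the method of Scott and Suppes (1958) and Ibeling et al. (2023). The use of knots is inspired by linearity and long-code tests (Blum et al. 1993, Bellare et al. 1998).

For $M\ge4$, take as a new state space

$$U=\Big\{d\in\{-1,0,1\}^M:\ \sum_i d_i=0\Big\}.$$

The coordinates $v_i(d)=d_i$ are signed sets on $U$, and $v_1+\dots+v_M=0$. Call a signed set on $U$ *ordinary* if it is neither constant nor one of the $\pm v_i$.

**Lemma 1** *Let $x$ be ordinary and let $y=x-x(0)$. If $y$ is odd, then $y=x$, and*
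$$\Delta(d,e):=y(d+e)-y(d)-y(e)$$
*is nonzero for some $d,e\in U$ with disjoint supports.*

*Proof.* If $x(0)\ne0$, then $y$ does not take both signs. Being odd, it vanishes, so $x$ is constant. Hence $y=x$.

Suppose $\Delta$ always vanishes. For $i\ne j$, let $c_{ij}=-c_{ji}$ be the value of $y$ at the vector with $1$ in position $i$, $-1$ in position $j$ and $0$ elsewhere. For distinct indices we have $c_{ik}+c_{jl}=c_{il}+c_{jk}$. Thus $T(i,j,k)=c_{ij}+c_{jk}+c_{ki}$ does not depend on $k$. By cyclic symmetry it does not depend on $i$ or $j$ either. Therefore

$$T(i,j,k)=T(l,j,k)=T(l,i,k)=T(j,i,k)=-T(i,j,k),$$

and $T=0$. So $c_{ij}=c_i-c_j$ for some integers $c_i$, and additivity gives $y(d)=\sum c_id_i$.

Since $|y|\le1$, we may take all $c_i$ in $\{0,1\}$, and they cannot include both two ones and two zeros. So $y$ is $0$ or some $\pm v_i$, a contradiction. ∎

Given a knot and $d,e\in U$ with disjoint supports, label each state $s$ of the knot's support by $\rho(s)d+\sigma(s)e\in U$. For a signed set $x$ on $U$, with $y=x-x(0)$, the *contribution* of this labelling is

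$$Y(d,e)=\sum_s p(s)\,y\big(\rho(s)d+\sigma(s)e\big).$$

For $x=v_i$ it equals $d_iP(\rho)+e_iP(\sigma)$, which is at most $\theta/R$ in absolute value.

**Lemma 2** *Let $R\ge14$. For every ordinary $x$ and every $R$-knot at scale $\theta$, some labelling has $|Y(d,e)|>4\theta$.*

*Proof.* Suppose first that $y(d)+y(-d)\ne0$ for some $d$. Let $A$ be the set where $\rho=1$. The support of $\rho$ has probability at least $R\theta$, so $P(A)\ge(R-1)\theta/2$. Now

$$Y(d,0)=P(A)\big(y(d)+y(-d)\big)-P(\rho)\,y(-d).$$

Its absolute value is at least $(R-1)\theta/2-2\theta>4\theta$.

Suppose next that $y$ is odd. Let $\gamma$ and $\delta$ be the values of $P$ on the parts of $\rho$ where $\rho\sigma=1$ and $\rho\sigma=-1$. The three parts sum to $\rho$, so $\max(|\gamma|,|\delta|)\ge(R-1)\theta/2$. Grouping states by their labels gives

$$\begin{aligned}Y(d,e)&=\gamma\Delta(d,e)+\delta\Delta(d,-e)+P(\rho)y(d)+P(\sigma)y(e),\\ Y(e,d)&=\gamma\Delta(d,e)-\delta\Delta(d,-e)+P(\rho)y(e)+P(\sigma)y(d).\end{aligned}$$

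One of these has absolute value at least $|\gamma\Delta(d,e)|+|\delta\Delta(d,-e)|-2\theta$. By Lemma 1, replacing $e$ by $-e$ if necessary, we can make the integer that multiplies the larger of $|\gamma|,|\delta|$ nonzero. The same bound follows. ∎

We also use the Littlewood–Offord lemma of Erdős (1945). If $N$ real numbers all exceed $h$ in absolute value, then the proportion of subsets whose sum lies in a given closed interval of length $h$ is at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le N^{-1/2}$.

*Proof of Proposition 2.* We may assume that $\Phi$ has $m\ge3$ variables. Put

$$M=2\cdot3^{2^m},\qquad N=9^{|U|},\qquad R=3^{|U|}N,$$

and suppose that the configuration occurs.

*A coarsening with few near-ties.* There are fewer than $3^{|U|}$ ordinary signed sets. Allot $N$ knots to each of them, with the labellings provided by Lemma 2. Activate each allotted knot independently with probability $1/2$. Give the label $0$ to all states outside the active knots, including those of $E$.

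Let $\mu$ be the image of $P$ on $U$. Then $\mu(x)$ is $x(0)$ plus the contributions of the active knots. For ordinary $x$, condition on the knots not allotted to $x$. Erdős's lemma shows that $|\mu(x)|\le2\theta$ with probability at most $3^{-|U|}$. Hence some choice of active knots gives

$$|\mu(x)|>2\theta\ \text{ for all ordinary }x,\qquad |\mu(v_i)|<\theta\ \text{ for all }i.\tag{2}$$

The second inequality holds because fewer than $R$ knots are used.

For $d\in U$, let $\mu_d$ be the image of $P$ when $E$ is relabelled $d$. Then

$$\mu_d(x)=\mu(x)+\theta\big(x(d)-x(0)\big).$$

By (2), $\mu_d$ and $\mu$ have the same nonzero sign on each ordinary signed set, and $\mu_d(v_i)>0$ whenever $d_i=1$. Indicators of singletons are ordinary, so every label is used. Thus $\mu_d$ is a coarsening of $P$, and it satisfies $\Phi$.

*A nonrepresentable model.* Define a relation $\succeq$ on $2^U$ by $\operatorname{sgn}(\pm v_i)=\pm1$, letting $\operatorname{sgn}x$ be the sign of $\mu(x)$ for every other $x$.

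Any $m$ events generate an algebra with at most $3^{2^m}=M/2$ signed sets. So some $d\in U$ has $d_i=1$ for every $v_i$ that is measurable in this algebra. On this algebra, $\succeq$ is the relation induced by $\mu_d$. It follows that $\succeq$ is a comparative probability and satisfies $\Phi$.

A representing probability would be positive on every $v_i$, although $\sum v_i=0$. This contradicts sufficiency. ∎

### 4.2 Near-Ties Involve Pairs of States

Fix $\Phi$ and $R$. Let $1,\dots,n$ be some of the states of a finite probability space satisfying $\Phi$, with $p_1\ge\dots\ge p_n>0$. The following lemmas apply to every such list, and hence to any run of consecutive terms in it.

**Lemma 3** *With $c=12R^4$, we have $p_{i+c}\le p_i/2$ whenever $i+c\le n$.*

*Proof.* Otherwise $c+1$ of the probabilities lie in $(p_i/2,p_i]$. So $6R^2+1$ of them lie in a subinterval of length $p_i/(4R^2)$. Take one of these states as $E$, with probability $\theta$. From the others, form $R$ triples $(X,Y,Z)$ of sets of $2R$ states, all disjoint.

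For $\rho=1_X-1_Y$ and $\sigma=1_X-1_Z$, we have $|P(\rho)|,|P(\sigma)|\le p_i/(2R)<\theta/R$. The part $1_X$ has probability greater than $Rp_i\ge R\theta$. This contradicts Proposition 2. ∎

Put $w=c\lceil\log_2(4c)\rceil$. Reading terms beyond $n$ as zero, Lemma 3 gives

$$\sum_{j\ge i}p_j\le2c\,p_i,\qquad p_{i+w}\le p_i/R^2,\qquad \sum_{j\ge i+w}p_j\le p_i/2.\tag{3}$$

Let $\eta=p_n/R$. A *window* is an interval of indices $W\subseteq[1,n-w^2]$. A *near-tie* of $W$ is a nonzero signed set $\sigma$ supported in $W$ with $|P(\sigma)|\le\eta$. A *leader* of $W$ is the least index in the support of some near-tie.

**Definition 7** *A window $W$ is paired iff each leader $i$ has a partner $j\in W$, with $j>i$, such that $\sigma(j)=-\sigma(i)$ for every near-tie $\sigma$ of $W$.*

**Lemma 4** *For every $g:\mathbb N\to\mathbb N$ there is $k$, depending only on $g$ and $\Phi$, such that if $n\ge k$, some paired window $W=[a,b]$ has $|W|>g(n-b)$.*

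*Proof.* Starting at $n-w^2$ and moving to the left, lay out $Rw$ adjacent windows. Give the window with right end $b$ the length $g(n-b)+1$. Their total length does not depend on $n$, so they fit when $n$ is large enough. Suppose that none is paired.

Put $\theta_t=p_{n-tw}$ for $0\le t\le w$. By (3), $\theta_{t+1}\ge R^2\theta_t$.

In one of the windows, take a leader $i$ with no partner, and a near-tie $\rho_0$ led by $i$ with $\rho_0(i)=1$. For $t=0,\dots,w-1$, consider $j=i+t+1$.

- If $\rho_t(j)\ne-1$, put $\rho_{t+1}=\rho_t$.
- Otherwise choose a near-tie $\sigma$ with $\sigma(j)\ne-\sigma(i)$. Let $\rho_{t+1}$ be the part of $\rho_t$ cut by $\sigma$ whose support contains $i$. This part vanishes at $j$.

All negative entries of $\rho_w$ lie beyond $i+w$. So (3) gives $P(\rho_w)\ge p_i/2>\theta_w/R$, whereas $|P(\rho_0)|\le\theta_0/R$. Hence, for some $t<w$,

$$|P(\rho_t)|\le\theta_t/R\qquad\text{and}\qquad|P(\rho_{t+1})|>\theta_{t+1}/R\ge R\theta_t.$$

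A cut was made at this step, and $(\rho_t,\sigma)$ is an $R$-knot at scale $\theta_t$, supported in the window.

At least $R$ windows yield the same $t$. The state $n-tw$ lies in none of them. This contradicts Proposition 2. ∎

**Lemma 5** *In a paired window $W$, at most half of the indices are leaders, and $3^{|W|/2}\le1+P(W)/\eta$.*

*Proof.* Fix a partner for each leader. The partner $j$ of $i$ is not a leader, since a near-tie led by $j$ would vanish at $i$. Two leaders $i<i'$ cannot share a partner, since every near-tie would then have equal entries at $i$ and $i'$, including one led by $i'$. So the $\ell$ leaders and their partners form disjoint pairs.

Consider the subsets of $W$ that contain the partner of each leader they contain. There are $3^\ell2^{|W|-2\ell}\ge3^{|W|/2}$ of them. Suppose two of them, $A\ne B$, have probabilities within $\eta$ of each other. Then $1_A-1_B$ is a near-tie, with its leader in $A\setminus B$, say. The partner of that leader lies in $B\setminus A$, a contradiction. So all these probabilities are more than $\eta$ apart in $[0,P(W)]$. ∎

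### 4.3 Proof of Theorem 1

After coarsening, we may assume that the events are states of a finite space. Part (a) is then contained in (3).

*Part (b).* We use greedy expansions, in the manner of Kakeya (1914), and the pigeonhole principle. Similar ways of producing small signed sums are familiar for expansions in non-integer bases (Erdős and Komornik 1998).

Take $k$ from Lemma 4 for $g(r)=2(L+1)RL^{r+1}$. Suppose that

$$p_i\le p_{i+1}+\dots+p_{i+L}\tag{4}$$

holds for $k$ consecutive indices, renumbered $1,\dots,k$. Apply Lemma 4 to these $k$ states. We obtain a paired window $W=[a,b]$ with $|W|>2(L+1)N$, where $N=RL^{k-b+1}$.

By Lemma 5, more than $(L+1)N$ indices of $W$ are not leaders. Some residue class modulo $L+1$ therefore contains non-leaders $i_0<\dots<i_N$.

Put $h=Lp_b$. Since (4) implies $p_i\le Lp_{i+1}$, we have $h\le N\eta$. Put $\tau_j=h+\sum_{j<l\le b}p_l$. By (4), $p_j\le\tau_j$ for $j\in W$. This has the following consequence.

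(∗) For $j\in W$ and $t\in[0,\tau_j]$, some $F\subseteq(j,b]$ has $P(F)\in[t-h,t]$.

To see this, scan $l=j+1,\dots,b$, subtracting $p_l$ from the remainder whenever possible. After step $l$ the remainder lies in $[0,\tau_l]$, and $\tau_b=h$.

By downward induction on $u$, we now construct sets $F_u,\dots,F_N\subseteq[i_u,b]$ and a number $t\in[0,\tau_{i_u-1}]$ such that:

- all these sets have probabilities in $[t-h,t]$;
- for $u\le v<v'\le N$, the least index at which $F_v$ and $F_{v'}$ differ is $i_v$.

Start with $F_N=\emptyset$ and $t=0$. To pass from $u+1$ to $u$, add $X=\{i_u+1,\dots,i_u+L\}$ to each existing set, and replace $t$ by $t'=t+P(X)$. By (4), and because $X$ lies before $i_{u+1}$, we have $p_{i_u}\le t'\le\tau_{i_u}$. Apply (∗) with $j=i_u$ to $t'-p_{i_u}$, and add $i_u$ to the resulting set. This gives $F_u$.

At the end, two of the $N+1$ sets have probabilities within $h/N\le\eta$ of each other. Their difference is a near-tie led by some $i_v$, a contradiction.

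For the second form of (b), use Lemma 3 and (3) to choose $L$, depending only on $c$ and $\varepsilon$, such that $\sum_{j>i+L}p_j\le\varepsilon p_i$ for all $i$.

*Part (c).* Let $g(r)$ be the largest integer $\ell$ with $3^{\ell/2}\le1+2cR\lambda^{r+\ell}$. It exists because $\lambda<\sqrt3$. Take $k$ from Lemma 4, and consider $k$ consecutive states, renumbered $1,\dots,k$.

Suppose $p_a\le\lambda^{k-a}p_k$ for all $a<k$. By Lemma 5 and (3), every paired window $W=[a,b]$ satisfies

$$3^{|W|/2}\le1+2cR\lambda^{k-a}\le1+2cR\lambda^{k-b+|W|}.$$

So $|W|\le g(k-b)$, contradicting Lemma 4.

In the original numbering, every $j\in[k,n]$ thus has a predecessor $a\in(j-k,j)$ with $p_a>\lambda^{j-a}p_j$. Given $i\le j\le n$, repeat this step from $j$ until an index in $[i,i+k)$ is reached. We obtain $p_i\ge\lambda^{j-i-k}p_j$, so $C=\lambda^k$ works. ∎

### 4.4 Consequences

Part (a) shows that atomless probabilities and power laws are not certifiable, and that every sufficient postulate excludes all large fair lotteries. The last fact already implies that representability has no finite universal axiomatization. We also obtain a direct link with possibility theory.

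**Corollary 1** *For every sufficient $\Phi$ there is $C$ such that each distribution $p$ on a finite or countable set that satisfies $\Phi$ obeys, for all nonempty $A$,*
$$\max_{s\in A}p(s)\le P(A)\le C\max_{s\in A}p(s).$$

*Proof.* Apply the first inequality of (3) to the finite subsets of $A$. ∎

**Corollary 2** *The geometric distribution of ratio $q\in(0,1)$ on the positive integers is certifiable iff $q\le1/2$.*

*Proof.* For $q\le1/2$, use Example 1. For $q>1/2$, some $L$ has $q+\dots+q^L\ge1$, so Theorem 1(b) fails. ∎

The same limits apply in decision theory. Let $\Psi$ be a finite list of universal axioms on preferences, with variables for events, outcomes and acts, in which acts may be spliced along events. Suppose that $\Psi$ guarantees an expected utility representation on finite sets. Acts with two fixed outcomes correspond to events, and splicing them is a Boolean operation. So $\Psi$, restricted to these acts, is a sufficient postulate. Theorem 1 therefore applies to the probability of every expected utility maximizer who obeys $\Psi$ and has a nonconstant utility.

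## 5 Characterizing Certifiable Lexicographic Probabilities

**Theorem 2** *A certifiable lexicographic probability has only finitely many entangled levels. When the levels have bounded size, this condition is also sufficient for certifiability.*

### 5.1 Entangled Levels

**Lemma 6** *An entangled level has ties $\rho,\sigma$ such that some part of $\rho$ cut by $\sigma$ is not a tie.*

*Proof.* Suppose that all such parts are ties. Let $g$ be a tie with minimal nonempty support. For any tie $\sigma$, one part of $g$ cut by $\sigma$ must be $g$ itself. So $\sigma$ equals $0$, $g$ or $-g$ on the support of $g$. Hence minimal ties are disjoint or equal up to sign. Subtracting them one at a time expresses every tie as a combination of minimal ones, so the level is simple. ∎

*Proof of necessity in Theorem 2.* Let the relation satisfy a sufficient $\Phi$, and take $R$ from Proposition 2. Suppose infinitely many levels are entangled. Choose $N$ so that $R$ of them occur among the first $N$ levels, and merge all later levels into one state $E$.

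For all small $\varepsilon>0$, this coarsening is represented, up to normalization, by the weights $\varepsilon^jP_j$ on $S_j$ and $\varepsilon^{N+1}$ on $E$. For small enough $\varepsilon$, Lemma 6 gives an $R$-knot at scale $P(E)$ in each of the $R$ levels. This contradicts Proposition 2. ∎

### 5.2 Axiomatics for Simple Levels

*Proof of sufficiency in Theorem 2.* Finitely many initial levels can be replaced by one level with suitably scaled weights. We may thus assume that all levels have at most $k$ states and that only $S_1$ can be entangled. Put

$$m_0=(2k+2)(6k+5),\qquad m=m_0^{\,k^k}.$$

Let $\Phi$ state that every subalgebra with at most $m$ atoms embeds, with its ordering, into the given relation on $2^S$. There are finitely many isomorphism types of such subalgebras, so $\Phi$ is a postulate. The given relation satisfies it.

Consider a comparative probability on a finite set $S'$ that satisfies $\Phi$. We must represent it. An embedding of a subalgebra pulls the $P_j$ back to linear forms $\ell_j$. For each signed set $x$ of that subalgebra, $\operatorname{sgn}x$ is the sign of the first nonzero $\ell_j(x)$, or $0$ if there is none.

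*Frames.* Write $\langle u_1,\dots,u_n\rangle$ for the set of combinations of the $u_i$ with coefficients in $\{-1,0,1\}$. A *frame* is a set

$$V=V_0+\langle u_1,\dots,u_n\rangle,\qquad 0\in V_0\subseteq\langle c_1,\dots,c_k\rangle,$$

where $c_1,\dots,c_k,u_1,\dots,u_n$ are disjoint signed sets on $S'$, possibly zero. The $c_i$ form its *core*. The initial frame consists of all signed sets: its core is zero, and its $u_i$ are the indicators of singletons.

We will repeatedly find a linear form that gives the correct sign on the current frame wherever the form is nonzero, and whose zeros make up a smaller frame.

*Step 1: finding the form.* Change the signs of the $u_i$ so that $\operatorname{sgn}u_i\ge0$. Write $u\unrhd u'$ for $\operatorname{sgn}(u-u')\ge0$. This is a weak order on the $u_i$, since they can be written $1_{A_i}-1_B$ with a common $B$. Sort them so that $u_1\unrhd u_2\unrhd\cdots$, and put $u_i=0$ for $i>n$. Define

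$$r_a=\sum_{t\ge1}u_{a+t(k+1)}\qquad(1\le a\le k+1).$$

Termwise comparison and (1) give

$$r_1\unrhd\dots\unrhd r_{k+1}\unrhd0,\qquad u_{k+1}+r_{k+1}\unrhd r_1.\tag{5}$$

Let $V^*=V_0+\langle u_1,\dots,u_{k+1},r_1,\dots,r_{k+1}\rangle\subseteq V$. The core and these $2k+2$ signed sets generate an algebra with at most $6k+5$ atoms. Choose an embedding of it.

Write $x\in V$ as $x'+x''$, where $x''$ collects the terms $u_i$ with $i>k$. Put $z=\sum_{i>k}u_i$. Then $x'\pm z\in V^*$, and (1) gives

$$\operatorname{sgn}(x'-z)\le\operatorname{sgn}x\le\operatorname{sgn}(x'+z).\tag{6}$$

If every $\ell_j$ vanishes on $V^*$, then $\operatorname{sgn}$ vanishes on $V$, and we stop.

Otherwise let $\ell_j$ be the first form that does not vanish on $V^*$. It is nonnegative and nonincreasing along $u_1,\dots,u_{k+1}$, and it respects the inequalities (5). Since $|S_j|\le k$, it is nonzero on at most $k$ members of any disjoint family. Hence $\ell_j(u_{k+1})=\ell_j(r_{k+1})=0$, and (5) yields

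$$\ell_j(u_{k+1})=\ell_j(r_1)=\dots=\ell_j(r_{k+1})=0.\tag{7}$$

Choose a linear form $\ell$ on $\mathbb R^{S'}$ that agrees with $\ell_j$ on the core and on $u_1,\dots,u_k$, and vanishes on the remaining $u_i$. By (7), $\ell$ agrees with $\ell_j$ on $V^*$, and $\ell_j(x'\pm z)=\ell(x)$. By (6), $\operatorname{sgn}x$ is the sign of $\ell(x)$ whenever $x\in V$ and $\ell(x)\ne0$. The set $V'=V\cap\ker\ell$ is a proper subset of $V$.

*Step 2: using the first level only once.* For the initial frame, $j=1$. Let $\mathcal A_0$ be the algebra used for that frame; it has at most $2k+2$ atoms. By (7), every embedding of an algebra containing $\mathcal A_0$ places $S_1$ inside the images of the first $k$ singletons. It thus induces a map $\varphi$ from $S_1$ to these states. There are at most $k^k$ such maps.

Some $\varphi$ has the property that every algebra containing $\mathcal A_0$, with at most $m_0$ atoms, has an embedding that induces $\varphi$. Otherwise, choose a counterexample for each map. Together these generate an algebra with at most $m$ atoms. Its embedding induces some map, and restricts to the counterexample chosen for that map, which is absurd.

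Fix such a $\varphi$. In Step 1, always adjoin $\mathcal A_0$ and use an embedding that induces $\varphi$. Then $\ell_1$ is always a restriction of the form found for the initial frame. It vanishes on all later frames, so $j>1$ for those frames.

*Step 3: the zeros form a frame.* For the initial frame, $V'$ is a frame with core $u_1,\dots,u_k$.

For a later frame, the level $S_j$ is simple. Its ties are exactly the signed sets on $S_j$ that satisfy certain equations of the forms $\rho(s)=0$ and $\rho(s)=\pm\rho(s')$. Each entry of the image of $x'$ is either zero or, up to sign, one of the coefficients of $x'$ on $c_1,\dots,c_k,u_1,\dots,u_k$. So the condition $\ell(x)=0$ amounts to equations $\xi=0$ and $\xi=\pm\xi'$ between these coefficients.

Each connected group of coefficients is either forced to vanish or is determined by one parameter. Discard the groups of the first kind. Replace each group of the second kind by the corresponding signed sum of its members. The sums that involve a core element make up the new core, and there are at most $k$ of them. The parameters of the other sums are unconstrained. Hence $V'$ is a frame.

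*Conclusion.* The frames decrease strictly, so the process stops. It produces forms $\ell^{(1)},\dots,\ell^{(t)}$ such that $\operatorname{sgn}x$ is always the sign of the first nonzero $\ell^{(i)}(x)$, or $0$ if there is none. For small $\varepsilon>0$, the form $\sum_i\varepsilon^i\ell^{(i)}$ represents the relation. It is nonnegative on events and positive on $S'$, so it can be normalized to a probability. ∎

### 5.3 Big-Stepped Probabilities

**Corollary 3** *A big-stepped distribution is certifiable iff only finitely many of its clusters have more than two states.*

This is Theorem 2 for uniform levels. Dubois and Fargier (2004, Theorem 6) characterize all finite big-stepped probabilities by an axiom, COM, that refers to individual states. Corollary 3 shows that no finite list of postulates on events can replace COM, even for clusters of at most three states. Indeed, a postulate true of all these finite relations would hold for an infinite sequence of such clusters, since finitely many comparisons and set equalities are decided within finitely many clusters.

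**Corollary 4** *Every certifiable distribution $p_1\ge p_2\ge\dots>0$ satisfies $\limsup p_n^{1/n}\le1/\sqrt3$. For every $q\in(0,1/\sqrt3\,]$, some certifiable big-stepped distribution has $p_n^{1/n}\to q$.*

*Proof.* The bound follows from Theorem 1(c). For the second claim, give two states the weight $a_j=q^{2j}/j$ for each $j\ge1$, and normalize. Since $q^2\le1/3$, we have $a_j>2\sum_{l>j}a_l$. So the distribution is big-stepped, and Corollary 3 applies. ∎

## 6 Conclusion

Negligibility was known as one way to make a comparative probability numerically representable. We have shown that every finite system of universal axioms that achieves this on finite sets imposes a form of it. Big-stepped probabilities attain the slowest exponential decay that such a system can allow. A representation theorem in this language that covers slower decay needs infinitely many axioms, or axioms that are not universal.

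Theorem 1 gives necessary conditions only, and its constants are very large. We do not have a description of all certifiable probabilities. Nor do we know whether a certifiable distribution with infinite support must satisfy $p_i\ge\sum_{j>i}p_j$ infinitely often, or whether the sufficiency of a postulate is decidable.
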